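# Sparse Homomorphic Sensing: A Linear-Algebraic Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sparse homomorphic sensing* asks whether a $k$-sparse vector $x$ is determined by $TAx$, where $A$ is known and $T$ is an unknown member of a known finite set of matrices. Peng, Wang and Tsakiris proved that it is, for a generic $A$, under a rank constraint and a quasi-variety constraint. We give a short, self-contained proof of their theorem. We choose $A$ so that the linear system $T_1Ax_1=T_2Ax_2$ has the largest possible rank. Since no perturbation of $A$ can raise that rank, $x_2$ must be a multiple of $x_1$, and the quasi-variety constraint makes the multiplier equal to $1$. The argument treats sparse and dense vectors together, and needs no Jordan forms, filtrations, flag varieties or subspace arrangements.

## 1. Introduction

A basic fact of *compressed sensing* is that $2k$ generic linear measurements determine every $k$-sparse vector of $\mathbb{R}^n$ (see, e.g., Donoho & Elad, 2003). In *unlabeled sensing* the measurements arrive in an unknown order, and Unnikrishnan et al. (2018) showed that $2n$ generic ones still determine every vector of $\mathbb{R}^n$. *Homomorphic sensing* (Tsakiris, 2018; Tsakiris & Peng, 2019) allows any finite set $\mathcal{T}\subset\mathbb{R}^{r\times m}$ in place of the permutations.

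Peng et al. (2021) joined these threads. Given $A\in\mathbb{R}^{m\times n}$ and $y=T^*Ax^*$, with $T^*\in\mathcal{T}$ and the $k$-sparse $x^*$ both unknown, they studied

$$\min_{x\in\mathbb{R}^n}\|x\|_0\quad\text{s.t.}\quad y=TAx,\ \ T\in\mathcal{T}. \tag{1}$$

Their main theorem gives two constraints on $\mathcal{T}$ under which, for a generic $A$ and every such $x^*$, the only minimizer of (1) is $x^*$. Our subject is the proof of that theorem, so we first recall i) the theory leading to it and ii) the existing proofs.

**Theory.** For invertible maps with every $T_1^{-1}T_2$ diagonalizable, Dokmanić (2019) and Tsakiris & Peng (2019) found that uniqueness is governed by the eigenspaces for eigenvalues $\lambda\neq1$. Tsakiris (2018) treated arbitrary maps through the dimension of a quasi-variety built from generalized eigenspaces. Our use of the matrices $T_1-\lambda T_2$ comes from these works. Peng et al. (2021) and the companion paper of Peng & Tsakiris (2021) sharpened the dimension condition and added sparsity.

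**Proofs.** The diagonalizable case without sparsity has short proofs (Dokmanić, 2019; Tsakiris & Peng, 2019). For the full theorem, the only proof we know is that of Peng et al. (2021) and Peng & Tsakiris (2021), which has three layers.

i) A case analysis of Jordan blocks constructs, for a suitable endomorphism, a subspace that meets its image only at zero (Tsakiris, 2018, Lemmas 3–5).

ii) Filtrations, generic linear sections of varieties and projections from flag varieties give the case $k=n$ for arbitrary maps.

iii) An extension to structured subspace arrangements handles sparse vectors, whose supports may overlap.

### 1.1. Contributions of this paper

**A simpler proof.** We prove the theorem of Peng et al. (2021) with the same hypotheses and conclusion (Theorem 2). One perturbation argument (Theorem 1) replaces all three layers. It rests on a classical observation about matrices of maximal rank, which goes back to Flanders (1962) and is also used in algorithms for symbolic rank (Ivanyos et al., 2014). We include its proof (Proposition 3). Our contribution is to show that this observation settles the problem.

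**Consequences.** The same argument gives a necessary and sufficient condition for uniqueness under the rank constraint. It also recovers the known bounds for sparse unlabeled sensing and sparse real phase retrieval (§3).

## 2. Sparse homomorphic sensing

Throughout, $1\le k\le n$, and a vector is *$k$-sparse* if it has at most $k$ non-zero entries. The property to be proved is the following.

**Definition 1** (Peng et al., 2021). *Let $A\in\mathbb{R}^{m\times n}$ and $\mathcal{T}\subset\mathbb{R}^{r\times m}$. We write $\ell_0^k(\mathcal{T},A)$ if, for all $T_1,T_2\in\mathcal{T}$ and all $k$-sparse $x_1,x_2\in\mathbb{R}^n$,*

$$T_1Ax_1=T_2Ax_2\ \Rightarrow\ x_1=x_2.$$

This property makes $x^*$ the only minimizer of (1), since every minimizer is $k$-sparse.

We fix terminology in §2.1, draw one consequence from each constraint in §2.2, and recall the observation on maximal rank in §2.3. The theorem follows in §2.4.

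### 2.1. Genericity and dimension

A property holds for a *generic* $A\in\mathbb{R}^{m\times n}$ if it holds outside a proper algebraic subvariety, or equivalently outside the zero set of a non-zero polynomial in the entries of $A$. The *dimension* of a subset of $\mathbb{C}^m$ is that of the smallest algebraic variety containing it. We need three immediate facts.

**(F1)** Finitely many generic properties hold simultaneously for a generic $A$. To see this, multiply the polynomials.

**(F2)** If the entries of a matrix are linear in $A$, then a generic $A$ maximizes its rank. To see this, take a largest minor that is not the zero polynomial.

**(F3)** If $\mathcal{F}\subsetneq\mathcal{E}$ are linear subspaces of $\mathbb{C}^m$, then every set containing $\mathcal{E}\setminus\mathcal{F}$ has dimension at least $\dim(\mathcal{E})$. Indeed, by continuity, a polynomial that vanishes on $\mathcal{E}\setminus\mathcal{F}$ vanishes on $\mathcal{E}$.

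### 2.2. The two constraints on $\mathcal{T}$

Each constraint of Peng et al. (2021) gives information on the rank of $T_1-\lambda T_2$.

#### 2.2.1. The rank constraint

The first constraint is

$$\operatorname{rank}(T)\ge 2k,\quad\forall\,T\in\mathcal{T}. \tag{2}$$

**Proposition 1.** *If $\operatorname{rank}(T_2)\ge2k$, then $\operatorname{rank}(T_1-\lambda T_2)<2k$ for only finitely many $\lambda\in\mathbb{R}$.*

*Proof.* Take a non-zero $2k\times2k$ minor of $T_2$. It is the coefficient of $\lambda^{2k}$ in the corresponding minor of $T_1-\lambda T_2$. The latter is therefore a non-zero polynomial in $\lambda$ and has finitely many roots. $\square$

#### 2.2.2. The quasi-variety constraint

The second constraint concerns the quasi-variety

$$\mathcal{U}_{T_1,T_2}:=\{u\in\mathbb{C}^m:\ T_1u\text{ and }T_2u\text{ are linearly dependent},\ T_1u\neq T_2u\},$$

and reads

$$\dim(\mathcal{U}_{T_1,T_2})\le m-k,\quad\forall\,T_1,T_2\in\mathcal{T}. \tag{3}$$

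**Proposition 2.** *If (2) and (3) hold, then*

$$\operatorname{rank}(T_1-\lambda T_2)\ge k,\quad\forall\,T_1,T_2\in\mathcal{T},\ \ \forall\,\lambda\in\mathbb{R}\setminus\{1\}. \tag{4}$$

*Proof.* Take kernels in $\mathbb{C}^m$ and let $\mathcal{E}:=\ker(T_1-\lambda T_2)$. We must show that $\dim(\mathcal{E})\le m-k$. If $\mathcal{E}\subset\ker(T_2)$, this follows from (2). Otherwise, note that every $u\in\mathcal{E}\setminus\ker(T_2)$ satisfies $T_1u=\lambda T_2u\neq T_2u$ and so lies in $\mathcal{U}_{T_1,T_2}$. The bound then follows from (F3) and (3). $\square$

This is our only use of algebraic-geometric dimension.

### 2.3. Linear maps of maximal rank

The next fact is classical (Flanders, 1962).

**Proposition 3.** *Let $M,N:\mathcal{V}\to\mathbb{R}^r$ be linear maps with $\operatorname{rank}(M+tN)\le\operatorname{rank}(M)$ for all $t\in\mathbb{R}$. If $Mv=0$, then $Nv\in\operatorname{im}(M)$.*

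*Proof.* Let $Mv_1,\dots,Mv_s$ be a basis of $\operatorname{im}(M)$, and suppose $Nv\notin\operatorname{im}(M)$. Then the $s+1$ vectors

$$(M+tN)v_1,\ \dots,\ (M+tN)v_s,\ Nv$$

are linearly independent at $t=0$, and hence also at some small $t\neq0$. They all lie in $\operatorname{im}(M+tN)$, because $Nv=(M+tN)(v/t)$. So $\operatorname{rank}(M+tN)>s$, a contradiction. $\square$

### 2.4. Unique recovery

We first describe all the ambiguity that the rank constraint leaves.

**Theorem 1.** *Let $T_1,T_2\in\mathbb{R}^{r\times m}$ with $\operatorname{rank}(T_2)\ge2k$. A generic $A\in\mathbb{R}^{m\times n}$ has the following property. If $x_1,x_2\in\mathbb{R}^n$ are $k$-sparse, not both zero, and $T_1Ax_1=T_2Ax_2$, then*

$$x_2=\lambda x_1\quad\text{for some }\lambda\in\mathbb{R}\text{ with }\operatorname{rank}(T_1-\lambda T_2)<k.$$

*Proof.* By (F1), it suffices to fix sets $I,J\subset\{1,\dots,n\}$ of size $k$ and treat the pairs $(x_1,x_2)\in\mathbb{R}^n\times\mathbb{R}^n$ with $x_1$ supported in $I$ and $x_2$ supported in $J$. These pairs form a vector space $\mathcal{V}$ of dimension $2k$, whether or not $I$ and $J$ overlap. For $B\in\mathbb{R}^{m\times n}$, define the linear map

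$$M_B:\mathcal{V}\to\mathbb{R}^r,\qquad M_B(x_1,x_2):=T_1Bx_1-T_2Bx_2.$$

Let $A_I$ be the submatrix of $A$ with columns indexed by $I$. A generic $A$ satisfies:

a) $\operatorname{rank}(M_A)\ge\operatorname{rank}(M_B)$ for every $B$;

b) $(T_1-\lambda T_2)A_I$ has rank $k$ for every $\lambda\in\mathbb{R}$ with $k\le\operatorname{rank}(T_1-\lambda T_2)<2k$.

Indeed, a) is (F2). Condition b) involves finitely many $\lambda$ by Proposition 1, and for each of them some choice of $A_I$ gives rank $k$, so (F2) and (F1) apply.

Fix such an $A$ and a non-zero $(x_1,x_2)\in\ker(M_A)$. Then $\operatorname{im}(M_A)$ has dimension less than $2k$. Since $M_A+tM_B=M_{A+tB}$, condition a) and Proposition 3 give

$$T_1Bx_1-T_2Bx_2\in\operatorname{im}(M_A),\quad\forall\,B\in\mathbb{R}^{m\times n}. \tag{5}$$

If $x_2$ were not a multiple of $x_1$, we could choose $B$ with $Bx_1=0$ and $Bx_2$ any prescribed vector of $\mathbb{R}^m$. Then (5) would give $\operatorname{im}(T_2)\subset\operatorname{im}(M_A)$, contradicting $\operatorname{rank}(T_2)\ge2k$. So $x_2=\lambda x_1$ for some $\lambda\in\mathbb{R}$, and $x_1\neq0$ because the pair is non-zero.

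Now $Bx_1$ ranges over all of $\mathbb{R}^m$, so (5) gives $\operatorname{im}(T_1-\lambda T_2)\subset\operatorname{im}(M_A)$. Hence $\operatorname{rank}(T_1-\lambda T_2)<2k$. But $(T_1-\lambda T_2)Ax_1=0$ with $x_1$ non-zero and supported in $I$, so b) forces $\operatorname{rank}(T_1-\lambda T_2)<k$. $\square$

The main theorem of Peng et al. (2021) follows.

**Theorem 2.** *Let $\mathcal{T}\subset\mathbb{R}^{r\times m}$ be a finite set satisfying (2) and (3). Then $\ell_0^k(\mathcal{T},A)$ holds for a generic $A\in\mathbb{R}^{m\times n}$.*

*Proof.* By (2) and (F1), a generic $A$ has the property of Theorem 1 for all $T_1,T_2\in\mathcal{T}$ at once. Let $T_1Ax_1=T_2Ax_2$ with $x_1,x_2$ both $k$-sparse. Either $x_1=x_2=0$, or $x_2=\lambda x_1$ with $\operatorname{rank}(T_1-\lambda T_2)<k$. In the second case $\lambda=1$ by Proposition 2. $\square$

Taking $k=n$ gives their theorem for homomorphic sensing without sparsity.

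**Remark 1.** *Peng & Tsakiris (2021) also remove $\ker(T_1)$ and $\ker(T_2)$ from $\mathcal{U}_{T_1,T_2}$. Proposition 2, and hence Theorem 2, holds with that definition too. For $\lambda=0$ the claim follows from (2). For $\lambda\neq0$ the proof is unchanged, since $\mathcal{E}\setminus\ker(T_2)$ does not meet $\ker(T_1)$.*

## 3. A broader picture

The proof of Theorem 2 is complete. We now record what else Theorem 1 gives.

**An exact condition.** Constraint (3) was used only through (4), and (4) is also necessary.

**Corollary 1.** *For a finite $\mathcal{T}$ satisfying (2), the following are equivalent.*

*i) Condition (4) holds.*

*ii) $\ell_0^k(\mathcal{T},A)$ holds for a generic $A\in\mathbb{R}^{m\times n}$.*

*iii) $\ell_0^k(\mathcal{T},A)$ holds for at least one $A\in\mathbb{R}^{m\times n}$.*

*Proof.* The proof of Theorem 2 shows that i) implies ii), and ii) clearly implies iii). Suppose $\operatorname{rank}(T_1-\lambda T_2)<k$ for some real $\lambda\neq1$. For any $A$, the first $k$ columns of $(T_1-\lambda T_2)A$ are then linearly dependent. This gives a $k$-sparse $x\neq0$ with $T_1Ax=T_2A(\lambda x)$, so iii) fails. $\square$

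For $k=n$ and invertible maps with every $T_1^{-1}T_2$ diagonalizable, the corresponding criterion over $\mathbb{C}$ appears in Tsakiris & Peng (2019).

**Missing labels, entries and signs.** A *selection matrix* consists of $r$ distinct rows of the $m\times m$ identity matrix, in any order. Permutation matrices are the case $r=m$. A *signed selection matrix* is obtained by negating any subset of the rows of a selection matrix. For these maps, a count of non-zero entries replaces the computation of $\dim(\mathcal{U}_{T_1,T_2})$, and we recover the following result of Peng & Tsakiris (2021).

**Corollary 2.** *Let $r\ge2k$ and let $A\in\mathbb{R}^{m\times n}$ be generic. Suppose $T_1Ax_1=T_2Ax_2$ with $x_1,x_2$ both $k$-sparse. If $T_1,T_2$ are selection matrices, then $x_1=x_2$. If they are signed selection matrices, then $x_1=\pm x_2$.*

*Proof.* Let $\lambda\neq1$ in the first case and $\lambda\neq\pm1$ in the second. Then $T_1-\lambda T_2$ has no zero row, and each of its columns has at most two non-zero entries. Any set of columns spanning its column space must have a non-zero entry in every row, so it contains at least $r/2$ columns. Thus $\operatorname{rank}(T_1-\lambda T_2)\ge k$. Since $\operatorname{rank}(T_2)=r\ge2k$, Theorem 1 and (F1) finish the proof. $\square$

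In particular, $m\ge2k$ generic measurements suffice for unlabeled compressed sensing and, up to sign, for sparse real phase retrieval.

## 4. Discussion and future work

Overlapping supports cause no difficulty above because the proof works in the space of pairs $(x_1,x_2)$. The perturbation $B$ enters (5) only through $Bx_1$ and $Bx_2$, so it matters only whether $x_2$ is a multiple of $x_1$.

The argument does need $B$ to range over all matrices. If $A$ is confined to a linear space of structured matrices, as in Toeplitz unlabeled sensing (Hong & Tsakiris, 2025), we obtain (5) only for $B$ in that space. It would be interesting to know for which structures this still implies uniqueness.
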